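# Global boundary stabilization of the cubic reaction–diffusion equation by linear finite dimensional feedback in dimension two and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $u_t-\nu\Delta u-\alpha u+\kappa u^3=0$, $\kappa>0$, on a smooth bounded domain of dimension at least two, with Dirichlet control on the whole boundary. For every level of instability and every prescribed decay rate, we construct a static linear feedback that uses finitely many Fourier modes and stabilizes all solutions. No smallness of the initial datum is required. The proof rests on a reduction theorem, valid for control on any open part of the boundary. Suppose the plant is globally exponentially stabilized by an odd Lipschitz controller that is differentiable at the origin and has finitely many internal variables, confined to a cube. Then a static linear feedback of finitely many modes does the same, with an arbitrarily small loss in the rate. The number of modes is not estimated, and the one dimensional problem is not settled.

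## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $C^\infty$ boundary, and let $\Gamma$ be a nonempty relatively open part of $\partial\Omega$. We consider the plant

$$
\begin{cases}u_t-\nu\Delta u-\alpha u+\kappa u^3=0, & x\in\Omega,\ t>0,\\ u|_{\partial\Omega}=g,\\ u|_{t=0}=u_0,\end{cases}\tag{1.1}
$$

where $\nu,\alpha,\kappa>0$ and the control $g$ vanishes outside $\Gamma$. Without control, the number of unstable modes of the zero equilibrium tends to infinity with $\alpha/\nu$. We look for a feedback

$$
g(x,t)=\sum_{j=1}^N (u(t),e_j)\,\xi_j(x),\qquad \xi_j\in C_c^\infty(\Gamma),\tag{1.2}
$$

under which every solution tends to zero. Here the $e_j$ are the Dirichlet eigenfunctions of $-\Delta$. Kalantarov, Özsarı and Yılmaz [9] set this goal on an interval and reached it for small data. We reach it for all data when $d\ge2$ and the whole boundary is actuated.

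### 1.1. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The $e_j$ are orthonormal, $e_1>0$, and $P_N$ is the projection onto the first $N$ of them. The function $e_1$ is comparable to $\rho(x)=\operatorname{dist}(x,\partial\Omega)$. Most estimates are made in the space

$$X=L^1(\Omega,e_1\,dx),\qquad \|u\|_X=\int_\Omega|u|e_1\,dx .$$

The functional $u\mapsto(u,\phi)$ is continuous on $X$ if $\phi\in C^1(\overline\Omega)$ vanishes on $\partial\Omega$. We call it an *interior sensor* if $\phi\in C_c^\infty(\Omega)$. We set $\operatorname{sat}_R s=\max\{-R,\min\{s,R\}\}$, applied componentwise to vectors, and $\operatorname{sat}=\operatorname{sat}_1$.

**Definition 1.1.** A *controller on $\Gamma$* consists of a cube $\mathcal B=[-R,R]^n$, $n\ge 0$, and maps $F:X\times\mathcal B\to\mathbb R^n$, $G:X\times\mathcal B\to C^1(\partial\Omega)$ such that:

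- $F$ and $G$ are odd, Lipschitz, and Gâteaux differentiable at the origin;
- the values of $G$ vanish outside $\Gamma$;
- $\pm F_i(u,z)\le-1$ when $z_i=\pm R$.

Its closed loop is (1.1) with $g=G(u,z)$ and $\dot z=F(u,z)$. It is *static* if $n=0$. Put $E=\|u\|_X+|z|$. The controller is *$\gamma$-stabilizing* if there are $\gamma'>\gamma$ and $C$ such that $E(t)\le Ce^{-\gamma't}E(0)$ for all $u_0\in L^2(\Omega)$, $z(0)\in\mathcal B$ and $t\geq0$.

The law (1.2) is a static controller.

### 1.2. Problem statements

**Problem 1.2.** Given $\nu,\alpha,\gamma>0$, is there a feedback (1.2) under which every solution of (1.1), however large, decays like $e^{-\gamma t}$?

**Problem 1.3.** Can a nonlinear controller with internal dynamics achieve a global decay rate that no feedback (1.2) achieves?

For $d\ge 2$ we answer Problem 1.2 affirmatively when $\Gamma=\partial\Omega$, and in a slightly more general geometry. We answer Problem 1.3 negatively for every $\Gamma$, within the class of Definition 1.1.

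### 1.3. Discussion of previous work and motivation

Azouani and Titi [2] stabilized the one dimensional equation globally with the interior feedback $-\mu P_Nu$. Their proof uses the monotonicity of the cubic term. The finite dimensional backstepping transformation of [9] moves this feedback to the boundary; see [16] for the Ginzburg–Landau equation. The transformation does not preserve monotonicity, so the nonlinear results of [9] are local. The boundary feedbacks of Barbu [3] and Munteanu [17], and the recent quantitative design of Xiang, Xiao and Zhang [21], also give local results.

Karafyllis and Krstic [10] obtained a globally stabilizing linear boundary feedback for the cubic equation on an interval, under a condition that allows at most one unstable mode. The global results of [11, 13] concern nonlinearities of at most linear growth and restricted size. The preprint [15] states a result for arbitrary globally Lipschitz nonlinearities when $d\le3$. Truncation does not reduce (1.1) to that case, because the range of $u$ depends on the feedback gain. Open-loop controls that steer bistable equations to the unstable state are constructed in [19]. To our knowledge, no static linear boundary feedback was known to stabilize (1.1) globally at an arbitrary level of instability.

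We borrow several ideas: synchronization by nudging [1], slow deformation of a reference state [5], and Riccati stabilization of nonstationary trajectories [4]. Fiedler and Poláčik [8] showed that a nonlocal term can produce complicated dynamics in a scalar parabolic equation. Our reduction is related in spirit, but it has to govern every solution.

### 1.4. Methodology

***Step i.*** We first design a nonlinear controller. It simulates a periodic copy $v$ of the plant and imposes the trace of $v(\sigma x)$ on $\partial\Omega$. At $\sigma=1$ the copy is nudged towards $u$, and the difference obeys a damped equation whose cubic term is still monotone. Once the difference is small, a boundary correction keeps it small while $\sigma$ increases slowly. This shrinks the period cell until the copy decays to zero.

***Step ii.*** We store each internal variable of this controller in the solution itself, next to a small boundary patch. The feedback becomes static.

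***Step iii.*** We let the plant evaluate the nonlinearities of the feedback. Take $\nu=\kappa=1$. If $u=Aa(t)$ on a tiny boundary patch, then the equation gives there

$$\Delta u=A^3a^3+A(\dot a-\alpha a).$$

For large $A$, a *linear* measurement of $\Delta u$ therefore returns $a^3$. Every odd polynomial can be built from cubes. The Keller–Osserman bound [12, 18] makes the errors uniform over all initial data.

### 1.5. Main results

**Theorem 1.4.** *Let $d\ge2$ and $\Gamma=\partial\Omega\setminus\mathcal H$, where $\mathcal H$ is a hyperplane that does not meet $\Omega$. In particular, $\Gamma=\partial\Omega$ is allowed. For all $\nu,\alpha,\gamma>0$ there are $N$, functions $\xi_1,\dots,\xi_N\in C_c^\infty(\Gamma)$ and $C>0$ with the following property. For every $\kappa>0$ and every $u_0\in L^2(\Omega)$, problem (1.1)–(1.2) has a unique global solution, and*

$$\|u(t)\|\le Ce^{-\gamma t}\|u_0\|\quad(t\ge0),$$

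$$\|u(t)\|_{L^\infty}\le Ce^{-\gamma t}\min\{\|u_0\|,\kappa^{-1/2}\}\quad(t\ge2).$$

**Theorem 1.5.** *Let $d\geq 2$, let $\Gamma\subset\partial\Omega$ be any nonempty relatively open set, and let $\nu,\alpha,\kappa,\gamma>0$. There is a $\gamma$-stabilizing controller on $\Gamma$ if and only if there is a $\gamma$-stabilizing feedback of the form (1.2).*

**Remark 1.6.** As observed in [10], a linear feedback is unchanged by the substitution $u\mapsto\sqrt\kappa\,u$. This is why one feedback serves all $\kappa>0$. After this substitution and a dilation of $\Omega$, we assume from now on that $\nu=\kappa=1$. We put $f(s)=\alpha s-s^3$.

### 1.6. Orientation

Section 2 collects a priori estimates and a perturbation lemma. Sections 3 and 4 carry out Step i. Section 5 carries out Steps ii and iii and proves both theorems. The a priori estimates are proved in Appendix A.

## 2. A priori estimates and robustness

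Two solutions of (1.1) with continuous boundary data satisfy

$$\|u(t)-\tilde u(t)\|_X\le e^{\alpha t}\Big(\|u_0-\tilde u_0\|_X+C\int_0^t\|g-\tilde g\|_{L^1(\partial\Omega)}\,ds\Big).\tag{2.1}$$

Each solution satisfies

$$
\begin{aligned}
\|u(t)\|&\le C\big(\|u_0\|+\sup\nolimits_{[0,1]}\|g\|_\infty\big), && t\le1,\\
\|u(t)\|_\infty&\le C\big(\|u(t-1)\|_X+\sup\nolimits_{[t-1,t]}\|g\|_\infty\big), && t\ge1.
\end{aligned}\tag{2.2}
$$

The closed loop of any controller is globally well posed, and

$$E(t)\le Ce^{Ct}E(0),\tag{2.3}$$

with $C$ depending on the controller. For $t\ge3$ we write

$$m(t)=\sup_{t-2\le s\le t}\|u(s)\|_X .$$

**Lemma 2.1.** *There are constants $C,C_*$, independent of $u_0$ and $g$, such that $|u(x,t)|\le C/\rho(x)$ and $\|u(t)\|_X\le C_*$ for $t\ge1$. For $t\ge3$ we have $m(t)\le C_*$ and*

$$|u|+|\nabla u|+|u_t|\le C\rho^{-d-3}\,m(t)\quad\text{on }\Omega\times[t-1,t].$$

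**Lemma 2.2.** *Fix $x_0\in\partial\Omega$, $r>0$ and $0<\tau\le1/4$. Suppose that $g(x,s)=a(s)\beta(x)$ for $x\in\partial\Omega\cap B_{2r}(x_0)$ and all $s$, where $0\le\beta\in C(\partial\Omega)$. Let $h$ be the harmonic extension of $\beta$. Then for $t\ge3$, $s\in[t-\frac12,t]$ and $x\in\Omega\cap B_r(x_0)$,*

$$|u(x,s)|\le e^{\alpha\tau}h(x)\sup_{[s-\tau,s]}|a|+C\rho(x)m(t).$$

*If $a$ is $C^1$ for positive times, the same holds with $u_t,\dot a$ in place of $u,a$. The constant $C$ does not depend on $a$, $\beta$, $u_0$ or the rest of $g$.*

The next lemma justifies each modification of a controller made in Section 5.

**Lemma 2.3.** *Let $(F,G)$ be $\gamma$-stabilizing. There are $\gamma_1>\gamma$, $C_1$ and $\epsilon_0>0$ with the following properties.*

*(a) Let $u$ solve (1.1), and let $z$ be a $C^1$ curve in $\mathcal B$ for $t\ge t_0$. Put*

$$\mathcal D=\|g-G(u,z)\|_{L^1(\partial\Omega)}+|\dot z-F(u,z)|,\qquad \varphi^*(t)=\sup_{t_0\le s\le t}e^{\gamma_1s}|\varphi(s)|.$$

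*Then $E^*(t)\le C_1\big(e^{\gamma_1t_0}E(t_0)+\mathcal D^*(t)\big)$.*

*(b) Suppose $G$ is static. A second static controller $\tilde G$ is $\gamma$-stabilizing if its closed-loop solutions satisfy*

$$\|\tilde G(u(t))-G(u(t))\|_{L^1(\partial\Omega)}\le\epsilon_0\,m(t)\quad\text{for } t\ge3 .$$

*Proof.* With $C,\gamma'$ as in Definition 1.1, choose $\gamma_1\in(\gamma,\gamma')$ and $T$ such that $Ce^{-\gamma'T}\le\frac12e^{-\gamma_1T}$. Compare $(u,z)$ with the exact closed-loop solution that starts from $(u(s),z(s))$. Estimate (2.1) and Gronwall's inequality give

$$E(s+t)\le Ce^{-\gamma't}E(s)+C_T\sup_{[s,s+t]}\mathcal D,\qquad 0\le t\le T.$$

Thus $e^{\gamma_1t}E(t)$ is halved on each step of length $T$, up to an error bounded by a multiple of $\mathcal D^*$. Summing the geometric series proves (a).

For (b), take $t_0=3$. By (2.3) for $\tilde G$, we have $m^*\le e^{2\gamma_1}E^*+\tilde CE(0)$. If $2\epsilon_0C_1e^{2\gamma_1}\le1$, part (a) bounds $E^*$ by a multiple of $E(0)$. ∎

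## 3. Linear theory

In Sections 3 and 4, $\Gamma$ is as in Theorem 1.4, and we fix $\gamma_0>\gamma$. After a rigid motion, $\mathcal H=\{x_1=0\}$ and $\Omega\subset Q=(0,L)^d$.

### 3.1. Reference trajectories

Let $V$ be the space of continuous functions on $\mathbb R^d$ that are odd and $2L$-periodic in each variable, with the supremum norm. Choose $\sigma_*\ge1$ and positive $M_0,M,\Lambda$ such that

$$\sigma_*^2d\pi^2L^{-2}\ge\alpha+2\gamma_0,\qquad M_0=1+\max_{s\ge0}\big(\alpha s-\tfrac14s^3\big),$$

$$f(M)\le-M_0-1,\qquad \Lambda=3M^2 .$$

The odd function $f_\Lambda(s)=\Lambda\operatorname{sat}_Ms+f(\operatorname{sat}_Ms)$ satisfies

$$0\le f_\Lambda'\le\Lambda+\alpha,\qquad |f_\Lambda|+M_0\le\Lambda M-1 .\tag{3.1}$$

Suppose $v(t)\in V$ solves $v_t=\sigma(t)^2\Delta v-\Lambda v+\varphi$ with $\sigma\ge1$ and $|\varphi|\le\Lambda M-1$. Duhamel's formula gives $M_1=M_1(\Lambda,M,d)$ such that

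$$|v|\le M,\qquad|\nabla v|\le M_1\tag{3.2}$$

after a time that depends only on a bound for $\|v(0)\|_\infty$.

The *free flow* acts on pairs $\mathbf v=(v,\sigma)\in V\times[1,\sigma_*]$ by

$$v_t=\sigma^2\Delta v+f(v),\qquad\dot\sigma=0.$$

Along it, $v(\sigma x,t)$ solves the equation in (1.1). Let $\mathcal K$ be the closure of the forward orbit of all pairs satisfying (3.2). On this orbit $|v|\le M$ and $|\nabla v|\le2M_1$. Hence $\mathcal K$ is compact, forward invariant, and symmetric under $v\mapsto-v$. We put $q_{\mathbf v}(x)=f'(v(\sigma x))$, which is even in $v$.

### 3.2. Stabilization along the reference trajectories

Given $\beta_1,\dots,\beta_k\in C_c^\infty(\Gamma)$ and $c\in\mathbb R^k$, let $Dc$ be the harmonic extension of $\sum c_i\beta_i$. For $\mathbf w=(y,c)$ in $H=L^2(\Omega)\times\mathbb R^k$ and $a\in\mathbb R^k$, set

$$\mathcal A(\mathbf v)\mathbf w=\big(\Delta y+q_{\mathbf v}(y+Dc)+Dc,\ -c\big),\qquad \mathcal Ja=(-Da,\ a),$$

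where $\Delta$ is the Dirichlet Laplacian. The system $\dot{\mathbf w}=\mathcal A(\mathbf v(t))\mathbf w+\mathcal Ja$ says that $\dot c=-c+a$ and that $w=y+Dc$ solves

$$w_t=\Delta w+q_{\mathbf v(t)}w,\qquad w|_{\partial\Omega}=\textstyle\sum c_i\beta_i .\tag{3.3}$$

**Proposition 3.1.** *There are $\beta_1,\dots,\beta_k$, a time $T\ge1$ and a finite sum $K(\mathbf v)=\sum_j\pi_j(\mathbf v)K_j$ with the following properties. The scalar functions $\pi_j$ are bounded and Lipschitz on $V\times[1,\sigma_*]$ and even in $v$. The linear maps $K_j:X\times\mathbb R^k\to\mathbb R^k$ are continuous. Along every free trajectory in $\mathcal K$, the solutions of*

$$\dot{\mathbf w}=\big[\mathcal A(\mathbf v(t))+\mathcal JK(\mathbf v(t))\big]\mathbf w$$

*satisfy $\|\mathbf w(T)\|\le\frac12e^{-\gamma_0T}\|\mathbf w(0)\|$ in $H$.*

*Proof. Step 1: finite cost.* A solution of a heat equation with bounded potential whose Cauchy data vanish on $\Gamma\times(0,1)$ is zero [20]. By duality, the equation in (3.3) is approximately controllable in $L^2(\Omega)$ at time $1$, with boundary data in $C_c^\infty(0,1)\otimes C_c^\infty(\Gamma)$.

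Fix the initial point $\mathbf v\in\mathcal K$ of the free trajectory. The uncontrolled time-one map is compact. Approximate it in norm by an operator of finite rank, and approximately cancel each vector in a basis of the range by a control. This gives a finite-rank linear map from $w(0)$ to boundary data for which $\|w(1)\|\le\frac14e^{-\gamma_0}\|w(0)\|$.

The same map gives the factor $\frac12e^{-\gamma_0}$ for all nearby initial points. Finitely many such maps therefore suffice for $\mathcal K$. Let $\beta_1,\dots,\beta_k$ be the boundary profiles that occur in them. Bring $c$ to zero linearly during $[0,1]$, and then use these maps on successive unit intervals. We obtain

$$J(\mathbf v,\mathbf w_0):=\inf_a\int_0^\infty e^{2\gamma_0t}\big(\|\mathbf w\|^2+|a|^2\big)\,dt\le C\|\mathbf w_0\|^2\qquad(\mathbf v\in\mathcal K).$$

*Step 2: optimal feedback.* Our system is a fixed generator plus a bounded, continuously varying perturbation, and its control operator is bounded. For such systems, linear-quadratic theory [6] shows that a uniformly bounded cost is a quadratic form, $J=(\Pi(\mathbf v)\mathbf w_0,\mathbf w_0)$. It also shows that the cost is attained by the feedback $a=-\mathcal J^*\Pi(\mathbf v(t))\mathbf w$.

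We now use Datko's argument [7]. Along the optimal trajectory, $\tilde{\mathbf w}=e^{\gamma_0t}\mathbf w$ grows at most at a fixed exponential rate, and $\int_s^\infty\|\tilde{\mathbf w}\|^2\le C\|\tilde{\mathbf w}(s)\|^2$. These two facts give $\|\tilde{\mathbf w}(t)\|\le C\|\tilde{\mathbf w}(s)\|$ for $t\ge s$. Integrating the square of this inequality in $s$ yields

$$t\,\|\tilde{\mathbf w}(t)\|^2\le C\|\mathbf w_0\|^2 .\tag{3.4}$$

Choose $T\geq1$ so that $\|\tilde{\mathbf w}(T)\|\le\frac14\|\mathbf w_0\|$.

*Step 3: approximation.* Apply the optimal control of $(\mathbf v,\mathbf w_0)$ to the system driven by $\mathbf v'$ on $[0,t]$, and continue optimally. By (3.4),

$$J(\mathbf v',\mathbf w_0)\le J(\mathbf v,\mathbf w_0)+(C/t+o(1))\|\mathbf w_0\|^2$$

as the distance between $\mathbf v$ and $\mathbf v'$ tends to zero with $t$ fixed. Exchanging the two points shows that $\Pi$ is norm continuous on $\mathcal K$. It is also even in $v$.

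Use a Lipschitz partition of unity and the density of $C_c^\infty(\Omega)$ in $L^2(\Omega)$, and then symmetrize in $v$. This approximates $-\mathcal J^*\Pi$ uniformly on $\mathcal K$ by a map $K$ of the stated form. A close enough approximation changes the factor $\frac14$ to at most $\frac12$. ∎

## 4. Nonlinear theory

**Proposition 4.1.** *For $\Gamma$ as in Theorem 1.4, there is a $\gamma$-stabilizing controller on $\Gamma$.*

### 4.1. The controller

Choose smooth functions $\sigma(\theta)\in[1,\sigma_*]$ and $\chi_0(\theta),\chi_1(\theta),\chi_2(\theta)\in[0,1]$ of $\theta\ge0$ such that:

- $\chi_0=1$ for $\theta\le\frac12$ and $\chi_0=0$ for $\theta\ge1$;
- $\sigma=\sigma_*$ for $\theta\le1$ and $\sigma=1$ for $\theta\ge2$;
- $\chi_1=0$ for $\theta\le2$ and $\chi_1=1$ for $\theta\ge3$;
- $\chi_2=1$ for $\theta\le3$ and $\chi_2=0$ for $\theta\ge4$.

There is $C_K$ such that $([\mathcal A(\mathbf v)+s\mathcal JK(\mathbf v)]\mathbf w,\mathbf w)\le C_K\|\mathbf w\|^2$ for $\mathbf v\in\mathcal K$ and $0\le s\le1$. Fix $\mu\ge\max\{\alpha+1,\ C_K+\gamma_0+1\}$.

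Let $S$ be convolution with a product Fejér kernel of high order. It maps odd periodic functions into a finite dimensional space $V_0\subset V$ of sine polynomials, and it is a contraction in $L^\infty$ and $L^2$. Let $\omega_0\in C_c^\infty(\Omega;[0,1])$ equal $1$ outside a thin boundary strip. Functions on $\Omega$ are extended by zero to $Q$ and then by odd reflection.

The internal state is $z=(v,c,\zeta)$, where $v\in V_0$, $c\in\mathbb R^k$ and $\zeta$ is a further vector. Put

$$\theta=|\zeta|,\qquad U(x)=v(\sigma x),\qquad w=u-U,\qquad\mathbf w=(y,c)=(w-Dc,c).$$

The controller is

$$g=U|_{\partial\Omega}+\textstyle\sum c_i\beta_i,\tag{4.1}$$

$$v_t=\sigma^2\Delta v-\Lambda v+S\big[f_\Lambda(v)+\chi_1\omega_0\operatorname{sat}_{M_0}(\mu w)\big],\tag{4.2}$$

$$\dot c=-c+\operatorname{sat}\big(\chi_2K(v,\sigma)\mathbf w-\mu\chi_1c\big),\tag{4.3}$$

$$\dot\zeta=\Xi\zeta+\eta(5b\hat Y-\zeta)-\big[2\gamma_0(1-b)\chi_0+\Lambda_1(\theta-6)_+\big]\zeta .\tag{4.4}$$

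Here $\eta\in(0,1)$ is small. The number $b\in[0,1]$ is a Lipschitz function of $\|w\|_X+|c|$. It equals $0$ when this quantity is at most $r_1$, and $1$ when it is at least $2r_1$.

Equation (4.4) moves $\theta$ slowly towards $5$ while the error $w$ is large, and towards $0$ once it is small. We encode $\theta$ as the length of a vector so that the controller is odd. It remains to define $\hat Y$ and $\Xi$.

By Lemma 2.1, $u(t)$ lies in a fixed compact subset of $X$ for $t\ge3$. Also, $(u,v,c)\ne0$ when $\|w\|_X+|c|\ge r_1$. By compactness, there are $r_2>0$ and a finite vector $p(u)$ of interior sensors such that

$$Y=(p(u),v,c)\quad\text{satisfies}\quad|Y|\ge r_2\quad\text{whenever } t\ge3,\ b>0 .$$

Here $v$ is represented by its sine coefficients, and we take $\zeta$ in the same space as $Y$.

For $t\ge1$, the derivative $\dot Y$ equals an odd function $Y'$ of the state. Its components are the right-hand sides of (4.2) and (4.3), together with $(u,\Delta\phi)+(f(\operatorname{sat}_{M'}u),\phi)$ for each sensor $\phi$. Here $M'$ is the bound for $|u|$ on the supports of the sensors given by Lemma 2.1. Set

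$$\hat Y=\frac{Y}{\max\{|Y|,r_2\}},\qquad \Xi=\frac{Y'Y^{\top}-YY'^{\top}}{\max\{|Y|,r_2\}^2}.$$

The matrix $\Xi$ is skew-symmetric and even in the state. On time intervals where $t\geq 1$ and $|Y|\ge r_2$, we have $\frac{d}{dt}\hat Y=\Xi\hat Y$.

We now check Definition 1.1. In all right-hand sides, replace $u$ by its radial retraction onto $\{\|u\|_X\le C_*\}$. This has no effect for $t\ge1$. The resulting maps are odd, bounded and Lipschitz on $X\times\mathcal B$ for any cube $\mathcal B$. They are differentiable at the origin, since near it $b$, $\sigma$ and the $\chi_i$ are constant, $K$ is continuous, and $\Xi\zeta$ is of higher order. The trace (4.1) vanishes outside $\Gamma$, because $U=0$ on $\mathcal H$.

Each coordinate of $v$ and $c$ solves a damped scalar equation with bounded forcing. The inward condition therefore holds for these coordinates if $R\ge7$ is large. It then holds for $\zeta$ if $\Lambda_1$ is large.

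### 4.2. The tracking error

The remaining parameters are fixed in the following order: a radius $r_0$, then $r_1$, then an accuracy $\varepsilon$, then $S,\omega_0,\eta$, and finally $R,p,r_2,\Lambda_1$. Until Step 3 of Section 4.3, constants $C$ do not depend on these parameters. A time is called *uniform* if it is bounded independently of the initial state. The bound may depend on all parameters.

We have $\dot\theta\le\eta(5-\theta)$. Together with (3.1), this gives a uniform time $t_1\ge3$ after which $\theta\le6$, $|c_i|\le2$ and (3.2) hold. In particular $\mathbf v=(v,\sigma)\in\mathcal K$. Moreover $|\dot\theta|\le11\eta$ whenever $\theta\ge1$, so $\sigma,\chi_1,\chi_2$ have time derivatives $O(\eta)$. By (2.2), after increasing $t_1$, we also have $|u|\le C$.

Since $\sigma=1$ wherever $\chi_1\neq0$, for $t\ge t_1$ the error satisfies

$$w_t=\Delta w+f(U+w)-f(U)-\chi_1\operatorname{sat}_{M_0}(\mu w)-\mathcal R,\tag{4.5}$$

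where

$$\mathcal R=\dot\sigma\,x\cdot\nabla v(\sigma x)+[(S-I)f_\Lambda(v)](\sigma x)+\chi_1(S\omega_0-I)\operatorname{sat}_{M_0}(\mu w).$$

Thus $y$ vanishes on $\partial\Omega$, and both $y$ and $y_t-\Delta y$ are bounded by $C$. Increasing $t_1$ once more, parabolic regularity gives

$$\|w(t)\|_{C^1(\overline\Omega)}\le C\qquad(t\ge t_1).\tag{4.6}$$

Hence $f_\Lambda(v)$ and $\operatorname{sat}_{M_0}(\mu w)$ stay in fixed compact subsets of $V$ and $L^2(\Omega)$, respectively. Given $\varepsilon>0$, we can therefore choose $S$, $\omega_0$ and $\eta\le\varepsilon$ so that

$$\|(S-I)f_\Lambda(v)\|_\infty\le\varepsilon,\qquad\|\mathcal R\|\le\varepsilon\qquad(t\ge t_1).\tag{4.7}$$

**Lemma 4.2.** *There are $r_0,C_2>0$ such that the following holds for all small $\varepsilon$. Let $t\ge t_1$ and $\|\mathbf w(t)\|\le r_0$, and put $\bar{\mathcal R}=\operatorname{ess\,sup}_{[t,t+T]}\|\mathcal R\|$. Then*

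$$\sup_{[t,t+T]}\|\mathbf w\|\le C_2\big(\|\mathbf w(t)\|+\bar{\mathcal R}\big),\qquad\|\mathbf w(t+T)\|\le e^{-\gamma_0T}\|\mathbf w(t)\|+C_2\bar{\mathcal R}.$$

*Proof.* The first inequality is the energy estimate for (4.3) and (4.5), since $u$ and $U$ are bounded.

Let $o(1)$ denote quantities that tend to zero with $r_0+\varepsilon$, uniformly over solutions. By the first inequality and (4.6), $\|w\|_\infty+|c|=o(1)$ on $[t,t+T]$. The saturations in (4.3) and (4.5) are then inactive, and

$$\dot{\mathbf w}=\big[\mathcal A(\mathbf v)+\chi_2\mathcal JK(\mathbf v)-\mu\chi_1\big]\mathbf w+\mathcal E,\qquad\|\mathcal E\|\le o(1)\|\mathbf w\|+\|\mathcal R\| .$$

On this interval $\sigma,\chi_1,\chi_2$ vary by $o(1)$, and $v_t=\sigma^2\Delta v+f(v)+o(1)$. An energy estimate shows that $v$ stays $o(1)$-close in $L^2(Q)$ to the free trajectory starting at $\mathbf v(t)$. The gradient bounds make this closeness uniform.

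We may therefore replace $\mathbf v$ by that free trajectory and freeze $\chi_1,\chi_2$ at time $t$, with the same bound on $\mathcal E$. The resulting linear system contracts by the factor $\frac12e^{-\gamma_0T}$ in time $T$:

- If $\chi_2=1$, this follows from Proposition 3.1, since the scalar term $-\mu\chi_1$ only adds decay.
- If $\chi_2<1$, then $\chi_1=1$, and it follows from the choice of $\mu$.

Duhamel's formula gives the second inequality. ∎

By (4.6), we can fix $r_1$ so that $\|w\|_X+|c|\le2r_1$ implies $\|\mathbf w\|\le r_0$ for $t\geq t_1$.

### 4.3. Global decay

*Proof of Proposition 4.1. Step 1: the error becomes small.* Suppose that $b=1$ on an interval starting at $t_1$. There

$$\tfrac d{dt}(\zeta-5\hat Y)=(\Xi-\eta)(\zeta-5\hat Y),$$

so $\theta\ge4$ after time $\eta^{-1}\log11$. From then on $\chi_1=1$ and $\chi_2=0$. In particular, $|c|$ and $|\dot c|$ decay exponentially.

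Put $\mathcal N=f(U+w)-f(U)-\operatorname{sat}_{M_0}(\mu w)$. We have $((U+w)^3-U^3)w\ge w^4/4$. The choices of $M_0$ and $\mu$ then give

$$\mathcal Nw\le-|w|\min\{1,|w|\}\le-w^2/C .$$

Testing (4.5) with $y$, we obtain

$$\tfrac d{dt}\|y\|^2\le-\|y\|^2/C+C(|c|+\varepsilon).$$

For small $\varepsilon$, this forces $b<1$ within a uniform time. Hence there is a uniform time $t_2\ge t_1$ with $\|\mathbf w(t_2)\|\le r_0$.

*Step 2: the error stays small.* Take $C_2\varepsilon\le(1-e^{-\gamma_0T})r_0$. Then Lemma 4.2 can be iterated, and

$$\|\mathbf w(t)\|\le C\big(e^{-\gamma_0(t-t_2)}+\varepsilon\big)\qquad(t\geq t_2).$$

If $\varepsilon$ is small, then after a uniform time $b=0$ and $\|\mathbf w\|\le r_0$ forever. Thereafter $\dot\theta\le-\eta\theta$. So there is $t_3$, the same for all initial states, such that also $\theta\le\frac12$ for $t\ge t_3$.

*Step 3: exponential decay.* For $t\ge t_3$ we have $\dot\theta\le-2\gamma_0\theta$, $\sigma=\sigma_*$ and $\chi_1=0$. By (3.1), (4.2) and Poincaré's inequality on $Q$,

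$$\tfrac12\tfrac d{dt}\|v\|^2_{L^2(Q)}\le\big(\alpha-\sigma_*^2d\pi^2L^{-2}\big)\|v\|^2_{L^2(Q)}\le-2\gamma_0\|v\|^2_{L^2(Q)} .$$

Now $\|\mathcal R\|\le C\|v\|_{L^2(Q)}$. Iterating Lemma 4.2 again gives

$$E(t)\le Ce^{-\gamma_0t}\big(\|u(t_3)\|+|z(t_3)|\big)\qquad(t\geq t_3).$$

By (2.2) and (2.3), the last factor is at most $CE(0)$, and so is $E$ on $[0,t_3]$. Since $\gamma_0>\gamma$, the controller is $\gamma$-stabilizing. ∎

## 5. Reduction to a linear feedback of finitely many Fourier modes

In this section $d\ge2$, $\Gamma$ is arbitrary, and $(F,G)$ is $\gamma$-stabilizing.

Let $\omega\in C_c^\infty(\Gamma;[0,1])$. Replacing $G$ by $\omega G$ produces a defect $\mathcal D\le CE\int_\Gamma(1-\omega)$. By Lemma 2.3(a), the new controller is $\gamma$-stabilizing if this integral is small. Since $d\ge2$, we can choose such an $\omega$ that vanishes on a nonempty open part of $\Gamma$.

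We thus have any finite number of disjoint balls $B_{2r}(x_i)$, centered on $\Gamma$, such that $\partial\Omega\cap B_{2r}(x_i)\subset\Gamma$ and the control vanishes there. We call them *free balls*.

### 5.1. Removing the internal state

**Lemma 5.1.** *Let $x_0\in\partial\Omega$. For small $\delta>0$, put $\lambda=2d\delta^{-2}$. There are $\psi\in C^\infty(\overline\Omega)$, vanishing on $\partial\Omega$, and $\beta\in C^\infty(\partial\Omega;[0,1])$, both supported in $B_{C\delta}(x_0)$, such that*

$$-\int_{\partial\Omega}\beta\,\partial_{\mathbf n}\psi=1,\qquad\int_\Omega|\Delta\psi+\lambda\psi|\,h\le\frac34,\qquad\int_\Omega\big(|\Delta\psi|+\lambda|\psi|\big)\le C .$$

*Here $h$ is the harmonic extension of $\beta$, $\mathbf n$ is the outer normal, and $C$ does not depend on $\delta$.*

*Proof.* In the half-space $\{y_d>0\}$, let $\Psi=y_d\chi(y)$ with $\chi=e^{-|y|^2}$. Then $\Delta\Psi+2d\Psi=4(|y|^2-1)\Psi$. Let $\mathcal P(y)=2y_d/(|\mathbb S^{d-1}||y|^d)$ be the Poisson kernel. For a boundary point $y'$, put

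$$\Phi(y')=\int_{y_d>0}|\Delta\Psi+2d\Psi|\,\mathcal P(y-y')\,dy .$$

Polar coordinates give

$$\Phi(0)=\frac2d\int_0^\infty|s-1|e^{-s}\,ds=\frac4{ed}<\frac34=\frac34\,\partial_d\Psi(0).$$

Cut $\chi$ off at a large radius so that the strict inequality persists. By continuity, $\Phi<\frac34\partial_d\Psi$ at all boundary points in a small ball about $0$. Let $\beta_0\in C_c^\infty(\mathbb R^d;[0,1])$ be supported in that ball, with $\beta_0(0)=1$. The Poisson extension $h_0$ of its trace satisfies

$$\int_{y_d>0}|\Delta\Psi+2d\Psi|\,h_0=\int_{y_d=0}\Phi\beta_0<\frac34\int_{y_d=0}\beta_0\,\partial_d\Psi .\tag{5.1}$$

Now take coordinates $y=(x-x_0)/\delta$, with the $y_d$-axis along the inner normal. Set $\beta=\beta_0(y)$ and $\psi=c_\delta e_1(x)\chi(y)$, where $c_\delta$ is fixed by the first identity of the lemma.

As $\delta\to0$, the rescaled domains converge smoothly to the half-space, and $e_1/\delta$ converges locally in $C^2$ to a positive multiple of $y_d$. The functions $h$ take values in $[0,1]$ and converge locally to $h_0$, by uniqueness of bounded harmonic extensions. All three integrals in the statement scale in the same way, so (5.1) proves the lemma. ∎

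**Proposition 5.2.** *There is a static $\gamma$-stabilizing controller on $\Gamma$.*

*Proof.* Take one free ball $B_{2r}(x_i)$ for each coordinate $z_i$, and take $\psi_i,\beta_i,h_i$ from Lemma 5.1. Multiply $\Delta\psi_i+\lambda\psi_i$ by a cutoff in $C_c^\infty(\Omega;[0,1])$ to obtain $\phi_i$ with

$$\|\Delta\psi_i+\lambda\psi_i-\phi_i\|_{L^1}\le\delta^3 .$$

With $\vartheta=1/(10R)$, define

$$Z_i=\frac{\lambda\,(u,\psi_i)}{\vartheta\sqrt\delta},\qquad\Theta_i=\frac{(u,\phi_i)}{\sqrt\delta},\qquad\bar Z=\operatorname{sat}_RZ,$$

$$\tilde a_i=\vartheta Z_i-\Theta_i+\frac\vartheta\lambda\big(F_i(u,\bar Z)-\alpha Z_i\big),\qquad a_i=\operatorname{sat}\tilde a_i .$$

The law

$$g=G(u,\bar Z)+\sqrt\delta\sum_ia_i\beta_i$$

is a static controller. Along its closed loop, Green's formula gives

$$\tfrac d{dt}(u,\psi_i)=(u,\Delta\psi_i)+\sqrt\delta\,a_i+(f(u),\psi_i).$$

In terms of $Z_i$, this reads

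$$\dot Z_i=F_i(u,\bar Z)+\frac\lambda\vartheta(a_i-\tilde a_i)+\mathcal E_i,\tag{5.2}$$

where

$$\mathcal E_i=\frac{\lambda}{\vartheta\sqrt\delta}\big[(u,\Delta\psi_i+\lambda\psi_i-\phi_i)-(u^3,\psi_i)\big].$$

Take $\gamma_1$ from Lemma 2.3, and choose $\tau\le\frac14$ with $\frac34e^{(\alpha+\gamma_1)\tau}\le\frac45$. Put $A_i(t)=\sup_{[t-\tau,t]}|a_i|\le1$. For $t\ge3$, Lemma 2.2 gives

$$|u|\le\sqrt\delta\,e^{\alpha\tau}h_iA_i+C\delta m\quad\text{on }\operatorname{supp}\psi_i .$$

Hence, with $C$ independent of $\delta$,

$$|\Theta_i|\le\tfrac34e^{\alpha\tau}A_i+C\sqrt\delta\,m,\qquad|Z_i|\le C,\qquad|\mathcal E_i|\le C\delta(A_i+m).\tag{5.3}$$

Since $m\le C_*$, it follows that $|\tilde a_i-\vartheta Z_i|\le\frac9{10}$ for small $\delta$.

If $Z_i\ge R$, then $\tilde a_i>-1$, so $a_i\le\tilde a_i$. Equation (5.2) and the inward condition then give $\dot Z_i\le-\frac12$. The case $Z_i\le-R$ is symmetric. So there is $t_0\geq 3$, independent of $u_0$, such that $Z\in\mathcal B$ for $t\ge t_0$. For these times $|\tilde a_i|\le1$, and so $a_i=\tilde a_i$.

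Apply Lemma 2.3(a) with $z=Z$. By (5.2) and (5.3), for $t\geq t_0$,

$$\mathcal D\le C\sqrt\delta\Big(m+\sum_iA_i\Big),\qquad|a_i|\le\tfrac34e^{\alpha\tau}A_i+C(|Z|+m).$$

Up to time $t_0$, the quantities $\|u\|_X$, $|Z|$ and $|a_i|$ are at most $C_\delta\|u_0\|_X$, by (2.3). The second inequality therefore gives

$$a_i^*\le\tfrac45a_i^*+CE^*+C_\delta\|u_0\|_X .$$

The first then gives $\mathcal D^*\le C\sqrt\delta\,E^*+C_\delta\|u_0\|_X$. For small $\delta$, Lemma 2.3(a) yields $E^*\le C_\delta\|u_0\|_X$. ∎

### 5.2. Finitely many sensors and actuators

**Proposition 5.3.** *There is a $\gamma$-stabilizing controller $g=\hat G(p(u))$, where $p$ is a finite vector of interior sensors. The map $\hat G$ is odd, Lipschitz and differentiable at $0$. It takes values in a finite dimensional space $\mathcal V\subset C_c^\infty(\Gamma)$, all of whose elements vanish on a common nonempty open part of $\Gamma$.*

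*Proof.* Let $G$ be given by Proposition 5.2. Take finitely many nonnegative, nonzero $\omega_i\in C_c^\infty(\Omega)$ with small supports. We require $\sum\omega_i\le1$, with equality outside a thin boundary strip. The operator

$$I_1u=\sum_i\frac{(u,\omega_ie_1)}{(\omega_i,e_1)}\,\omega_i$$

has norm at most $1$ on $X$. It tends strongly to the identity as the supports and the strip shrink.

A fine smooth partition of unity on $\partial\Omega$ gives a finite-rank interpolation operator $I_2$ with $\|I_2g\|_\infty\le\|g\|_\infty$ and $\|I_2g-g\|_\infty\le o(1)\|g\|_{C^1}$. Put $\tilde G(u)=\omega\,I_2G(I_1u)$, with $\omega$ as at the start of this section.

We have $\|\tilde G(u)\|_\infty\le C\|u\|_X$, uniformly in these choices. By (2.2) and Lemma 2.1, the closed-loop solutions of $\tilde G$ satisfy $u(t)\in m(t)\,\mathcal C$ for $t\ge3$, where $\mathcal C$ is a fixed compact subset of $X$. The operators $I_1$ converge uniformly on $\mathcal C$. So Lemma 2.3(b) applies once the approximations are fine enough.

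Finally, a Lipschitz map that is Gâteaux differentiable at $0$ is differentiable there on each finite dimensional subspace. ∎

### 5.3. A linear sensor that measures a cube

**Lemma 5.4.** *Let $x_0\in\partial\Omega$ and $r,\epsilon>0$, and let $a$ be an interior sensor. There are an interior sensor $\ell$ and a function $\beta\in C^\infty(\partial\Omega)$, supported in $B_r(x_0)$, with the following properties.*

*(i) $\|a(u)\beta\|_{L^1(\partial\Omega)}\le\epsilon\|u\|_X$ for all $u\in X$.*

*(ii) Every solution of (1.1) with $g=a(u)\beta$ on $\partial\Omega\cap B_{2r}(x_0)$ satisfies*

$$|\ell(u(t))-a(u(t))^3|\le\epsilon\,m(t)\qquad(t\ge3),$$

*whatever the rest of its boundary data.*

*Proof.* Write $a(s)=a(u(s))$. By Lemma 2.1, $|a|+|\dot a|\le Cm(t)$ on $[t-1,t]$. We take $\beta=A\beta_0$ with $A\ge1$ and $0\le\beta_0\le1$. Lemma 2.2 gives

$$|u|+|u_t|\le CAm(t)\quad\text{on }(\Omega\cap B_r(x_0))\times[t-\tfrac12,t],$$

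where $C$ depends on neither $A$ nor $\beta_0$. By the equation,

$$|\Delta u-u^3|=|u_t-\alpha u|\le C_3Am(t)\tag{5.4}$$

on the same set. Fix $A$ with $C_3A^{-2}\le\epsilon/2$.

Next, choose $\beta_0$ equal to $1$ on $\partial\Omega\cap B_{2\delta}(x_0)$ and supported in $B_{3\delta}(x_0)$. Since $\|\beta\|_{L^1}\le CA\delta^{d-1}$ and $d\ge2$, we can fix $\delta<r/3$ so that (i) holds.

The function $u-Aa(s)$ vanishes on $\partial\Omega\cap B_{2\delta}(x_0)$. Both it and its image under $\partial_t-\Delta$ are bounded by $C_Am(t)$ on the above set, because $m\le C_*$. The boundary Lipschitz estimate for the heat equation gives $|u-Aa|\le C_{A,\delta}\,\rho\,m(t)$ on $\Omega\cap B_\delta(x_0)$ at time $t$. Hence

$$|u^3-A^3a^3|\le C_4\,\rho\,m(t)\tag{5.5}$$

there, with $C_4$ independent of the solution.

Choose $\psi\in C_c^\infty(\Omega\cap B_\delta(x_0))$ with $\psi\ge0$ and $\int\psi=1$, supported where $C_4\rho\le\epsilon/2$. Put

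$$\ell(u)=A^{-3}(u,\Delta\psi).$$

Since $(u,\Delta\psi)=(\Delta u,\psi)$, estimates (5.4) and (5.5) give (ii). ∎

### 5.4. Proofs of the main results

*Proof of Theorem 1.5.* One implication holds because (1.2) is a controller. For the other, start from the controller of Proposition 5.3, and let $\epsilon_0$ be its tolerance in Lemma 2.3(b).

*Step 1: a polynomial.* For $t\ge1$, the vector $p(u(t))$ lies in a fixed ball, whatever the boundary data. Write

$$\hat G(p)=\hat G'(0)p+\sum_ip_i\,G_i(p),\qquad G_i(p)=p_i|p|^{-2}\big(\hat G(p)-\hat G'(0)p\big).$$

With $G_i(0)=0$, the $G_i$ are continuous and even. Approximate them uniformly on that ball by even polynomials. We obtain an odd $\mathcal V$-valued polynomial $\mathcal G$ such that, along every solution of (1.1),

$$\|\mathcal G(p(u))-\hat G(p(u))\|_{L^1(\partial\Omega)}\le\tfrac12\epsilon_0\|u\|_X\qquad(t\ge1).\tag{5.6}$$

*Step 2: cubes.* A monomial of odd degree at least three is the product of two coordinates and a monomial of lower odd degree. Moreover,

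$$24xyz=(x+y+z)^3-(x+y-z)^3-(x-y+z)^3+(x-y-z)^3 .$$

By induction there are linear forms $\mathcal L_1,\dots,\mathcal L_J$ and a linear $\mathcal V$-valued map $\mathcal L$ such that

$$q_j=\mathcal L_j(p,q_1,\dots,q_{j-1})^3,\qquad\mathcal G(p)=\mathcal L(p,q_1,\dots,q_J).$$

*Step 3: a linear feedback.* Choose $J$ free balls and $\epsilon\in(0,1)$. For $j=1,\dots,J$ in turn, define the interior sensor

$$a_j(u)=\mathcal L_j\big(p(u),\ell_1(u),\dots,\ell_{j-1}(u)\big).$$

Let $\ell_j,\beta_j$ be given by Lemma 5.4 for $a_j$ in the $j$-th ball. Consider the linear feedback

$$g=\mathcal L\big(p(u),\ell_1(u),\dots,\ell_J(u)\big)+\sum_{j=1}^Ja_j(u)\beta_j .\tag{5.7}$$

In the $j$-th ball it equals $a_j(u)\beta_j$, so Lemma 5.4(ii) applies for every $j$. The cube is Lipschitz on bounded sets and $m\le C_*$. Induction on $j$ therefore gives

$$|\ell_j(u(t))-q_j(p(u(t)))|\le C\epsilon\,m(t)\qquad(t\ge3),$$

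with $C$ independent of $\epsilon$. By Lemma 5.4(i) and (5.6),

$$\|g-\hat G(p(u))\|_{L^1(\partial\Omega)}\le\big(\tfrac12\epsilon_0+C\epsilon\big)m(t)\qquad(t\ge3).$$

For small $\epsilon$, Lemma 2.3(b) shows that (5.7) is $\gamma$-stabilizing.

*Step 4: Fourier modes.* The law (5.7) is a finite sum $\sum_i(u,\phi_i)\tilde\beta_i$, with $\phi_i\in C_c^\infty(\Omega)$ and $\tilde\beta_i\in C_c^\infty(\Gamma)$. Each $\phi_i$ lies in the domain of every power of the Dirichlet Laplacian, so $P_N\phi_i\to\phi_i$ in $C^1(\overline\Omega)$. Both functions vanish on $\partial\Omega$, and hence

$$|(u,\phi_i-P_N\phi_i)|\le o(1)\|u\|_X .$$

Apply Lemma 2.3(b) to (5.7). For large $N$, the law $\sum_i(u,P_N\phi_i)\tilde\beta_i$ is $\gamma$-stabilizing. It has the form (1.2), with $\xi_j=\sum_i(\phi_i,e_j)\tilde\beta_i$. ∎

*Proof of Theorem 1.4.* Proposition 4.1 and Theorem 1.5 give a feedback (1.2) with

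$$\|u(t)\|_X\le Ce^{-\gamma t}\|u_0\|_X .$$

Since $\|g\|_\infty\le C\|u\|_X\le C\|u\|$, estimate (2.2) gives both bounds in terms of $\|u_0\|$. Restarting at $t=1$, where $\|u(1)\|_X\le C_*$, gives $\|u(t)\|_\infty\le Ce^{-\gamma t}$ for $t\ge2$. Remark 1.6 restores $\nu$ and $\kappa$. ∎

### Remarks on the scope of the results

The construction uses compactness and a chain of widely separated scales, so it gives no useful bound on $N$ or on the gains. Section 5 needs many small disjoint boundary patches. It therefore does not apply to the interval, where the global version of the problem in [9] is not settled here. For a general actuated part $\Gamma$, Theorem 1.5 reduces Problem 1.2 to the construction of a nonlinear controller as in Definition 1.1. We have constructed one only in the geometry of Theorem 1.4.

## Appendix A. Well-posedness and local estimates

### A.1. Well-posedness

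Let $u_0\in L^2(\Omega)$ and let $g$ be continuous. Since $f'\le\alpha$, standard monotonicity arguments give a unique solution of (1.1) in $C([0,\infty);L^2(\Omega))$. It is continuous on $\overline\Omega\times(0,\infty)$ and smooth in $\Omega\times(0,\infty)$.

By comparison, $|u-\tilde u|\le W$, where $W_t=\Delta W+\alpha W$ with data $|u_0-\tilde u_0|$ and $|g-\tilde g|$. Testing this equation with $e_1$ gives (2.1).

For (2.2), take $\tilde u=0$ and split $W$ into the parts generated by the initial and the boundary data. The maximum principle bounds the second part. For the first, use the $L^2$ contraction property of the heat semigroup and the bound $Ce_1(y)$ for the Dirichlet heat kernel at time one.

Estimate (2.1) and the contraction principle for $(g,z)$ solve the closed loop of any controller. The inward condition keeps $z$ in $\mathcal B$. Gronwall's inequality gives (2.3).

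### A.2. Proof of Lemma 2.1

Let $s\ge1$ and $r=\frac12\min\{\rho(x),1\}$. On $B_r(x)\times(s-r^2,s]$, consider

$$W(x',s')=C_0\Big[(s'-s+r^2)^{-1/2}+\frac r{r^2-|x'-x|^2}\Big].$$

It is infinite on the parabolic boundary, and it is a supersolution when $C_0^2\ge2d+9+\alpha$. Hence $|u|\le W$, which gives $|u|\le C/\rho$. Since $e_1\le C\rho$, we also get $\|u\|_X\le C_*$.

Now let $t\ge3$ and $s\in[t-1,t]$. On a smaller cylinder, the rescaled function $\tilde u(y,s')=r\,u(x+ry,s+r^2s')$ is uniformly bounded and solves

$$\tilde u_{s'}=\Delta\tilde u+(\alpha r^2-\tilde u^2)\tilde u .$$

By interior regularity, this is a linear equation with a uniformly smooth coefficient. Linear interior estimates bound $\tilde u$ and its first derivatives at $(0,0)$ by a multiple of its $L^1$ norm on the cylinder. That norm is at most $Cr^{-d}m(t)$. Scaling back proves the lemma. ∎

### A.3. Proof of Lemma 2.2

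Let $\bar a=\sup_{[s-\tau,s]}|a|$. For $s'\in[s-\tau,s]$, put

$$W(x,s')=\big(e^{-\alpha(s'-s+\tau)}|u(x,s')|-\bar a\,h(x)\big)_+ .$$

This function vanishes on $\partial\Omega\cap B_{2r}(x_0)$. Extended by zero, it is a continuous subsolution of the heat equation in $B_{2r}(x_0)\times(s-\tau,s]$. By Lemma 2.1, $W\le C\rho^{-d-3}m(t)$. So $\|W\|_{L^p}\le Cm(t)$ for $p=1/(d+4)$.

The local maximum principle bounds a nonnegative subsolution on a smaller cylinder by a multiple of its $L^p$ quasi-norm, for every $p>0$ [14]. Thus $W\le Cm(t)$ on $B_{3r/2}(x_0)\times[s-\tau/2,s]$. An exterior-ball barrier improves this to $W(x,s)\le C\rho(x)m(t)$ on $\Omega\cap B_r(x_0)$. This is the first claim.

The backward difference quotients of $u$ in time are continuous up to the boundary. They solve linear heat equations with potentials at most $\alpha$, and by Lemma 2.1 they obey the same interior bound. The argument above applies to them. Passing to the limit gives the claim for $u_t$. ∎
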